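# Repeated Requests Narrow the Greedy Gap in Decentralized Coded File Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized coded file caching, each of $K$ caches stores a random fraction $q$ of a library of $N$ whole files. The server broadcasts XORs of files, and each cache decodes from a single message. For fixed $q$ and distinct requests, greedy clique cover delivery sends asymptotically twice as many messages as the best such XOR delivery. We ask what becomes of this factor when many requests coincide. For uniform demands with $K/N\to\alpha\in(0,\infty)$, we show that to first order the coincidences neither lower the optimal rate nor help the greedy algorithm, but they make better deliveries easy to find. A quadratic-time algorithm reduces the factor to

$$\rho(\lambda)=1+\max_{k\ge1}\frac{\binom{2k}{k}}{4^k-\binom{2k}{k}}\cdot\frac{\mathbb E\min(X,k)}{\lambda}<2,$$

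where $X$ is Poisson with mean $\lambda=\alpha(1-q)$. This factor is the best possible for algorithms that read the caches one at a time, in an adaptive order, while carrying $K^{o(\log K)}$ candidate messages. If $K/N\to\infty$ and $K=o(N\log N)$, the algorithm is asymptotically optimal among all XOR deliveries.

**Index Terms.** Clique cover, coded file caching, groupcast index coding, online algorithms, random graphs.

## I. Introduction

A server that knows the contents of its clients' caches can serve several of them with one coded message. Once the caches are filled, it must still find sets of clients that can share a message. When the placement is random and files are kept whole, this search is a bottleneck: efficient methods find sets of only half the size of the best ones. This paper shows that the search becomes easier when some clients want the same file.

### A. Preliminaries

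Maddah-Ali and Niesen introduced coded caching in [1] and gave a decentralized version in [2]. Both schemes cut files into many subfiles. Saberali, Lampe and Blake [3] studied *coded file caching*, in which files stay whole. Each cache stores a uniformly random fraction $q$ of the library. The side information graph $\mathcal G$ joins two caches when each stores the other's request, and one XOR serves a clique of $\mathcal G$. Their greedy delivery takes the caches in turn and adds each to a largest clique that accepts it.

Let $U$ be the number of caches that lack their requested file, and put $L=\log_{1/q}U$. With distinct requests, the graph on these caches behaves like the binomial random graph $G(U,q^2)$. For fixed $q$, that graph has an optimal clique cover of size $(1+o(1))U/L$ by Bollobás [4]. A greedy cover has size $(2+o(1))U/L$ by Grimmett and McDiarmid [5]. An efficient algorithm that lowered the constant 2 would answer Karp's longstanding question [6] on finding large cliques in random graphs.

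### B. Motivation and Related Works

The analysis in [3] assumes $K/N\to0$, so that repeated requests are rare. Its simulations agree with the resulting formula even at $K/N=1.5$, which suggests that repetitions hardly matter. We ask whether this is a property of the delivery problem or only of the greedy algorithm.

With infinitely divisible files, repetitions lower the optimal rate, as shown by Yu, Maddah-Ali and Avestimehr [7]. The conflict graph of Ji, Tulino, Llorca and Caire [8] lets requests for the same packet share a message, and its colorings are the deliveries considered here. Shanmugam et al. [9] bounded the gain of clique cover delivery at finite file size. For distinct requests, Golovnev, Regev and Weinstein [10] showed that scalar linear codes over a fixed finite field improve on clique covers of random graphs by at most a constant factor. We know of no polynomial-time delivery for the placement of [3] that has been proved to lower the constant 2 when $K=\Theta(N)$.

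The closest techniques come from random graph theory. Gamarnik, Kızıldağ and Warnke [11] proved that online algorithms cannot close the factor of two for independent sets. Dhawan, Kızıldağ, Maitra, Mao and Wee [12] proved such a barrier for induced matchings by a first-moment count over unread vertices, and our converse uses the same device. Gaps smaller than two occur for independent sets in bipartite graphs with prescribed unequal sides, as found by Perkins and Wang [13] and by Dhawan, Kızıldağ and Maitra [14]. There the imbalance is part of the objective. Here the server creates an imbalance itself and can optimize it. Optimal colorings of inhomogeneous random graphs, without a restriction on computation, are studied in [15].

### C. Contributions

All results are asymptotic. They concern XOR delivery under the placement of [3], with $q$ fixed.

We propose an algorithm that splits the requesters of each file into groups and packs the groups greedily, largest first. Suppose that no file is requested by more than $o(\log U)$ of the $U$ caches. We show that the rate of the algorithm is

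$$\frac{1+o(1)}{L}\ \min_{\text{splittings}}\ \max_{j\ge1}\ \sum_{i\ge j}(i+j)\,m_i ,$$

where $m_i$ is the number of groups of size $i$. We prove a matching lower bound for algorithms that read the caches one at a time and carry polynomially many candidate messages, even with unlimited computation.

We then solve this min–max problem in closed form when the numbers of files with one, two, three or more requesters form a log-concave sequence. For uniform demands this gives the factor $\rho(\lambda)$, which decreases strictly from 2 to 1 as $K/N$ grows. The optimal XOR rate remains $(1+o(1))U/L$, so the benefit of repeated requests is purely computational.

Section II describes the model and the algorithm. Section III states the main results, and Section IV compares the rates. Section V treats nonuniform demands, and Section VI concludes. The proofs are in the appendices.

## II. Placement and Delivery Algorithms

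### A. Problem Setup

A server with $N$ files of equal length broadcasts to $K$ caches. Cache $v$ requests file $d_v$, and the requests are independent of the cache contents. A cache is *active* if it does not store its request. The server knows the requests and the set $V$ of active caches.

The *multiplicity* $x_f$ of file $f$ is the number of active caches requesting it. Let $n_x$ be the number of files of multiplicity $x\ge1$, and put

$$U=|V|,\qquad L=\log_{1/q}U,\qquad r=\max_f x_f .$$

Unless a distribution of demands is specified, we condition on the requests and on $V$. Until Section V we assume

$$U\to\infty,\qquad r=o(\log U).\tag{1}$$

Thus $2^r=U^{o(1)}$ and $N\ge U/r$. We write *whp* for "with probability tending to one."

### B. Placement

Fix $q\in(0,1)$. As in [3, Algorithm 1], each cache independently stores a uniformly random set of $M=\lfloor qN\rfloor$ files. After our conditioning the active caches remain independent, and cache $v$ stores a uniform $M$-subset of the $N-1$ files other than $d_v$.

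Consequently, for any $s$ distinct pairs of an active cache and a file,

$$\mathbb P(\text{in every pair, the cache stores the file})\le q_+^s,\qquad q_+=\frac{M}{N-1}.\tag{2}$$

For large $U$ we have $q_+^s\le2q^s$ whenever $s\le4L^2$.

### C. Delivery

**Definition 1.** For $T\subseteq V$, let $d(T)$ be its set of requested files, and put $a(T)=|d(T)|$ and $b(T)=|T|$. The set $T$ is *decodable* if each $v\in T$ stores all files of $d(T)\setminus\{d_v\}$. An *XOR delivery* is a partition of $V$ into decodable parts. Its *rate* $R$ is the number of parts.

The server sends the XOR of the files in $d(T)$ for each part $T$. Subsets of decodable sets are decodable. The cliques of $\mathcal G$ within $V$ are exactly the decodable sets with distinct requests.

**Definition 2.** A *group* is a nonempty set of active caches with a common request. A *splitting* is a partition of $V$ into groups. If a splitting has $m_i$ groups of size $i$, put

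$$\Phi_j(m)=\sum_{i\ge j}(i+j)m_i,\qquad \Phi^*=\min_{\text{splittings}}\max_{j\ge1}\Phi_j(m).\tag{3}$$

The *groups of a set* $T$ are the maximal groups contained in it. In this way every XOR delivery induces a splitting.

Since $\Phi_1\ge U$, and the splitting into single caches has value $2U$, we have $U\le\Phi^*\le2U$.

We also need a fractional version. A *profile* is a nonnegative sequence $p=(p_x)_{x\ge1}$ with $0<\sum_x xp_x<\infty$. Give each integer partition $\pi$ a weight $y_\pi\ge0$, so that the partitions of each $x$ have total weight $p_x$. Let $m_i$ be the weighted number of parts equal to $i$, and define

$$\varphi(p)=\inf_y\ \sup_{j\ge1}\Phi_j(m).\tag{4}$$

For $p=(n_x)$ this is a linear program with fewer than $2^r$ weights.

> **Algorithm 1: Split-and-Sort Delivery**
>
> 1. Solve (4) for $p=(n_x)$. For each partition $\pi$ of each $x$, split the requesters of $\lfloor y_\pi\rfloor$ files of multiplicity $x$ according to $\pi$. The requesters of each remaining file form one group.
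> 2. Let $\ell=\lceil L^2\rceil$. For each $\pi$, number the files split according to $\pi$ consecutively. Number the groups of each file consecutively, in nonincreasing order of size. Put group $i$ of file $s$ in layer $(s+i)\bmod\ell$.
> 3. In each layer, take the groups in nonincreasing order of size. Add each group to any existing part of its layer for which the union is decodable. If there is none, the group opens a new part.
> 4. Send one XOR for each part.

Fewer than $2^r$ files remain in Step 1, and each adds at most $2r$ to any $\Phi_j$. The splitting $m$ produced there therefore satisfies

$$\varphi\big((n_x)\big)\le\Phi^*\le\max_j\Phi_j(m)\le\varphi\big((n_x)\big)+r2^{r+1}.\tag{5}$$

The layers keep different groups of the same file apart. The order in Step 3 is borrowed from first-fit decreasing bin packing [16]. Under (1), the linear program takes time $U^{o(1)}$, and the rest takes $O(U^2)$ operations and cache look-ups.

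We compare Algorithm 1 with the following class.

**Definition 3.** A *sequential algorithm of width* $B$ reads the entire contents of the active caches, one cache at a time. Let $V_t$ be the set of the first $t$ caches read. After the $t$-th read it records a list $\mathcal L_t$ of at most $B$ subsets of $V_t$. The list and the choice of the next cache may depend on everything known so far and on private randomness. Finally it outputs an XOR delivery such that

$$T\cap V_t\in\mathcal L_t\cup\{\emptyset\}\quad\text{for every part }T\text{ and every }t.$$

*Remark 1.* The greedy delivery of [3] is sequential with width $U$. Algorithm 1 is sequential with width $2U+1$. While it reads a group, it lists the current parts, the portion of the group already read, and the union of that portion with each part. The class also contains beam searches, and it places no limit on running time. It excludes algorithms that inspect all caches before choosing their order.

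## III. Performance Analysis

### A. Overview of the Method

Suppose a group of size $j$ tries to join a part with $b$ caches and $a$ files. The $b$ old caches must store the new file, and the $j$ new caches must store the $a$ old files. This has probability about $q^{b+ja}$. There are $U^{1-o(1)}$ parts to try, so the natural limit on growth is

$$b+ja\le L.$$

With single caches, $a=b$ and growth stops at $b=L/2$. The same happens whenever all groups have equal size. Now let a part start with pairs. It stops accepting pairs at $b=L/2$, but it then contains only $L/4$ files. It can still accept $L/8$ single caches and ends with $b=5L/8$. Longer decreasing sequences of sizes bring $b$ closer to $L$.

The quantity $\Phi_j$ is the sum of $b+ja$ over all parts, counting only groups of size at least $j$.

### B. Statistical Properties of the Side Information

**Lemma 1.** *Assume (1) and fix $\eta\in(0,1)$. Whp both of the following hold.*

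*(i) Every decodable set has at most $(1+\eta)L$ members.*

*(ii) For every $S\subseteq V$ with $|S|\le2L$, at most $\Gamma(S)=L^3\max\{1,Uq^{|S|}\}$ files of $d(V)$ are stored by all members of $S$.*

**Proposition 1.** *Assume (1). Whp the optimal XOR rate is $(1+o(1))U/L$. The same holds if only cliques of $\mathcal G$ may be used.*

*Proofs.* See Appendix A.

So a server with unlimited computation gains nothing, to first order, by putting equal requests in one message.

### C. Analysis of the Delivery Rate

**Theorem 1.** *Assume (1). Whp the rate of Algorithm 1 is at most $(1+o(1))\Phi^*/L$.*

*Proof.* See Appendix B.

Let $J$ be the least integer such that files of multiplicity greater than $J$ account for at most $U/2$ active caches. Then $1\le J\le r=o(L)$, so the next theorem allows every polynomial width.

**Theorem 2.** *Assume (1). Consider a sequential algorithm of width $B$ with $\log B=o(L^2/J)$, and let $m$ be the splitting induced by its output. Whp its rate satisfies*

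$$R\ge(1-o(1))\frac{\max_j\Phi_j(m)}{L}\ge(1-o(1))\frac{\Phi^*}{L}.$$

*If it uses only cliques of $\mathcal G$, then whp $R\ge(2-o(1))U/L$.*

*Proof.* See Appendix C.

It remains to evaluate the min–max. Put $u_0=1$, and for $k\ge1$ let

$$u_k=\prod_{j=1}^k\frac{2j-1}{2j}=4^{-k}\binom{2k}{k},\qquad\theta_k=\frac{u_k}{1-u_k}.$$

A profile is *log-concave* if its support is an interval and $p_x^2\ge p_{x-1}p_{x+1}$ for all $x\ge2$.

**Theorem 3.** *Every profile satisfies*

$$\varphi(p)\ \ge\ \sum_x xp_x+\max_{k\ge1}\ \theta_k\sum_x\min(x,k)\,p_x.\tag{6}$$

*Equality holds if $p$ is log-concave.*

*Proof.* See Appendix D.

For $X$ Poisson with mean $\lambda>0$, define

$$\rho(\lambda)=1+\frac1\lambda\max_{k\ge1}\theta_k\,\mathbb E\min(X,k).\tag{7}$$

**Corollary 1.** *Let the requests be independent and uniform, let $N\to\infty$, and put $R_0=K(1-q)/\log_{1/q}K$.*

*(a) Suppose $K/N\to\alpha\in(0,\infty)$, and let $\lambda=\alpha(1-q)$. Each of the following holds whp.*

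- *The optimal XOR rate is $(1+o(1))R_0$.*
- *The greedy delivery of [3] has rate at least $(2-o(1))R_0$.*
- *Algorithm 1 has rate $(\rho(\lambda)+o(1))R_0$.*
- *Any given sequential algorithm of width $K^{o(\log K)}$ has rate at least $(\rho(\lambda)-o(1))R_0$.*

*(b) If $K/N\to\infty$ and $K=o(N\log N)$, then whp the optimal XOR rate and the rate of Algorithm 1 are both $(1+o(1))R_0$.*

*(c) The function $\rho$ is strictly decreasing, with $\rho(0^+)=2$ and $\rho(\lambda)-1\sim(\pi\lambda)^{-1/2}$ as $\lambda\to\infty$. Let $\lambda_0\approx1.904$ be the positive root of $e^\lambda=1+3\lambda$. Then*

$$\rho(\lambda)=1+\frac{1-e^{-\lambda}}{\lambda}\qquad\text{for }0<\lambda\le\lambda_0 .$$

*Proof.* See Appendix E.

*Remark 2.* The width in (a) cannot be raised to $K^{O(\log K)}$. At that width an algorithm can list all sets of at most $2L$ caches and, by Lemma 1, output an optimal delivery whp.

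## IV. Performance Comparison

### A. Numerical Examples

Table I evaluates (7). Its entries are limits as $N\to\infty$, and we make no claim about their accuracy for small networks.

**Table I.** Asymptotic rate of Algorithm 1 relative to the optimal XOR rate.

| $\lambda$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Maximizing $k$ | 1 | 1 | 2 | 5 | 10 |
| $\rho(\lambda)$ | 1.787 | 1.632 | 1.438 | 1.269 | 1.187 |
| Saving relative to $2R_0$ | 11% | 18% | 28% | 37% | 41% |

For $\lambda\le\lambda_0$ it is optimal to keep all requesters of a file together. The rate is then asymptotic to $(U+n)/L$, where $n=|d(V)|$ is the number of distinct missing files. For larger $\lambda$, there are too few small groups, and the server creates more by splitting.

### B. Characterization of the Gain

Let $e_x$ be the profile of a single file of multiplicity $x$. Theorem 3 gives

$$\varphi(e_x)=\frac{x}{1-u_x}\le x+\sqrt x,\tag{8}$$

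as verified in Appendix E. Hence, if every missing file has exactly $x$ requesters, an average message of Algorithm 1 serves $(1-u_x+o(1))L$ caches. For $x=1,2,3,4$, these are the fractions

$$\frac12,\quad\frac58,\quad\frac{11}{16},\quad\frac{93}{128}$$

of the optimum. For $x=2$, an optimal splitting breaks one fifth of the pairs.

Merely allowing equal requests to share a message does not produce this gain. The order of the caches must also change.

**Proposition 2.** *In the setting of Corollary 1(a), suppose a sequential algorithm of width $K^{o(\log K)}$ reads the active caches in the order of their indices. Whp its rate is at least $(2-o(1))R_0$.*

*Proof.* See Appendix F.

In particular, greedy coloring of the conflict graph of [8] in index order does not lower the factor of two.

## V. Extension to Nonuniform Demands

Theorems 1 and 2 make no assumption on how the demands are generated. However, a popularity law with a few very popular files can violate (1). Such files can be sent uncoded. The placement remains uniform in this section.

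**Corollary 2.** *Suppose $U\to\infty$ and, for each fixed $\varepsilon>0$, files of multiplicity greater than $\varepsilon L$ account for $o(U)$ active caches. Then Theorem 2 remains valid, and whp the optimal XOR rate is $(1+o(1))U/L$. Sending $o(U/L)$ files uncoded and applying Algorithm 1 to the other requests gives rate $(1+o(1))\Phi^*/L$ whp.*

*If a fraction $\beta$ of the active caches share their request with another active cache, then*

$$\Phi^*\le\left(2-\tfrac25\beta+o(1)\right)U.$$

*Proof.* See Appendix G.

Under this hypothesis, any fixed positive fraction of repeated requests lowers the factor of two.

## VI. Conclusion

For whole-file caching with uniform random placement and $K=\Theta(N)$ uniform requests, we found the exact first-order rate attainable by sequential XOR delivery of width $K^{o(\log K)}$. It lies strictly between the optimum and twice the optimum. When $N\ll K\ll N\log N$, the gap vanishes and a quadratic-time algorithm is asymptotically optimal among XOR deliveries.

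The improvement relies on repeated requests, so it does not answer Karp's question for $G(U,q^2)$. Our lower bounds also leave two questions open. One is whether a polynomial-time algorithm outside Definition 3 can beat $\rho(\lambda)$. The other is whether, with repeated requests, decoding from several messages can beat $U/L$.

## Appendix A: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* For (i), it suffices to exclude decodable sets of size $b=\lceil(1+\eta)L\rceil$. Such a set requests $a\ge b/r$ files. For a given $a$ there are at most $(U2^r)^a$ sets. By (2), each is decodable with probability at most $2q^{b(a-1)}$. The expected number of decodable sets of size $b$ is therefore at most

$$2q^{-b}\sum_{a\ge b/r}\left(2^rU^{-\eta}\right)^a .$$

This tends to zero, because $q^{-b}=O(U^2)$, $2^r=U^{o(1)}$ and $b/r\to\infty$.

For (ii), fix $S$ and put $g=\lceil\Gamma(S)\rceil$. The probability that the members of $S$ have $g$ files of $d(V)$ in common is at most

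$$\binom Ug q_+^{|S|g}\le\left(\frac{2eUq^{|S|}}{g}\right)^g\le\left(\frac{2e}{L^3}\right)^g\le e^{-L^3}.$$

There are only $e^{O(L^2)}$ choices of $S$. ∎

*Proof of Proposition 1.* The lower bound follows from Lemma 1(i).

For the upper bound we use two known facts about $G(s,p)$ with $p$ fixed, stated for clique covers by taking complements. Its clique cover number is $(1+o(1))s/(2\log_{1/p}s)$ whp [4]. This number deviates from its mean by more than $t\sqrt s$ with probability at most $2e^{-t^2/2}$ [17]. Taking $t=s^{1/6}$ shows that the first estimate holds with failure probability $e^{-\Omega(s^{1/3})}$.

Sort $V$ by request and deal the caches cyclically into $r$ classes. Each class has $\lfloor U/r\rfloor$ or $\lceil U/r\rceil$ members, and their requests are distinct.

Fix $q'\in(0,q)$. For each active cache $v$, select each file other than $d_v$ independently with probability $q'$. With probability $1-Ue^{-\Omega(N)}=1-o(1)$, no selection has more than $M$ files. Extending each selection uniformly to an $M$-set couples it with the true content of the cache.

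In each class of size $s$, the selections define a copy of $G(s,q'^2)$, which is then a subgraph of $\mathcal G$. A union bound over the $r$ classes gives a cover of $V$ by $(1+o(1))U/\log_{1/q'}U$ cliques. Finally let $q'\uparrow q$. ∎

## Appendix B: Proof of Theorem 1

Let $m$ be the splitting from Step 1. Since $r\le\ell$, no layer contains two groups of the same file.

For each pair $(\pi,i)$ in Step 2, a layer receives at most one more than its proportional share of the corresponding groups. There are at most $r2^r$ such pairs. Hence the group counts $m'$ of any layer satisfy

$$\Phi_j(m')\le\Phi_j(m)/\ell+2r^22^r\quad\text{for all }j.\tag{9}$$

Each layer also contains at most $\nu=U/\ell+r2^r$ groups. As $U\le rN$, we have $\nu=o(N)$.

Expose the placement during Step 3, testing each group against every current part of its layer. Whether cache $v$ stores file $f$ is examined only when the group of $v$ meets the group of $f$ in the same layer. This happens at most once. Also, at most $\nu$ files are examined for any one cache. So, given all earlier answers, each answer is positive with probability at least

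$$q_-=\frac{M-\nu}{N-1}=q-o(1).$$

Fix $\varepsilon\in(0,1)$. Say that a part $T$ *has room* for a group of size $j$ if $b(T)+ja(T)\le(1-\varepsilon)L$. Given all previous tests, such a part accepts the group with probability at least

$$q_-^{(1-\varepsilon)L}=U^{-1+\varepsilon-o(1)}.$$

If at least $U^{1-\varepsilon/2}$ parts have room, the probability that all of them refuse is at most $\exp(-U^{\varepsilon/2-o(1)})$. There are at most $U$ groups. Thus whp, whenever a group opens a new part, fewer than $U^{1-\varepsilon/2}$ parts of its layer have room for it.

Consider the last group to open a part in a given layer, and let $j$ be its size. All earlier groups of the layer have size at least $j$. The parts existing at that moment therefore satisfy

$$\sum_T\big(b(T)+ja(T)\big)\le\Phi_j(m').$$

Each part without room contributes more than $(1-\varepsilon)L$ to this sum. So the layer ends with at most

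$$\frac{\Phi_j(m')}{(1-\varepsilon)L}+U^{1-\varepsilon/2}+1$$

parts. Summing over the layers and using (5) and (9), we get

$$R\le\frac{\Phi^*}{(1-\varepsilon)L}+o(U/L).$$

Since $\Phi^*\ge U$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

Fix $\varepsilon\in(0,1)$. We show that whp every output part $T$ and every $j\le J$ satisfy

$$\sum_{\text{groups }g\text{ of }T,\ |g|\ge j}(|g|+j)\le(1+\varepsilon)L.\tag{10}$$

This implies the theorem. Summing (10) over the parts gives $\Phi_j(m)\le(1+\varepsilon)LR$ for $j\le J$. For $j>J$, the definition of $J$ gives

$$\Phi_j(m)\le2\sum_{i\ge j}im_i\le U\le\Phi_1(m).$$

If all parts are cliques of $\mathcal G$, then all groups are single caches and $\Phi_1(m)=2U$.

*Structure of a violation.* Put $\eta=\varepsilon/4$ and $z=\lceil\eta L\rceil$. Suppose the conclusions of Lemma 1 hold and (10) fails for some $T$ and $j$. Let $W$ be the union of the groups counted in (10), and write $a=a(W)$ and $b=b(W)$. Then

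$$ja\le b\le(1+\eta)L,\qquad b+ja>(1+4\eta)L.\tag{11}$$

In particular $b>L/2>z$ and $ja>3\eta L$.

Choose a time $t$ at which exactly $z$ members of $W$ are unread. Put $S=W\cap V_t$ and $Z=W\setminus V_t$. The set $S$ lies in $T\cap V_t$, which is a member of $\mathcal L_t$ of size at most $2L$. It also satisfies the bound in Lemma 1(ii). Both properties are determined by the history up to time $t$.

*Probability of a completion.* Fix $t$ and condition on this history. The unread caches are still independent and have their original distributions. Fix a set $S$ with the two properties above. Fix also integers $j\le J$ and $a$ for which (11) holds with $b=|S|+z$.

We bound the probability that some set $Z$ of $z$ unread caches makes $S\cup Z$ decodable, with $a$ groups, all of size at least $j$.

Each file in $d(Z)\setminus d(S)$ has its whole group in $Z$, so there are at most $z/j$ such files. Their number is $a-a(S)$, and each must be stored by all members of $S$. They can therefore be chosen in at most $\Gamma(S)^{z/j}$ ways. Once the $a$ files are known, there are at most $2^{ra}$ choices of $Z$. Every cache of $Z$ must store $a-1$ specified files. By (2), the probability is at most

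$$P=2\,\Gamma(S)^{z/j}\,2^{ra}\,q^{z(a-1)}.$$

We have $j\le r=o(L)$ and $ja/z\le2/\eta$. Therefore

$$\log_{1/q}P\le\frac zj\Big(\max\{0,\,L-b+z\}-ja+o(L)\Big),$$

uniformly in $S$, $j$ and $a$. By (11), both $-ja$ and $L-b+z-ja$ are at most $-3\eta L+1$. For large $U$ it follows that

$$\log_{1/q}P\le-2\eta^2L^2/J.$$

*Union bound.* There are $U$ times $t$. At each time there are at most $B\,2^{2L}$ sets $S$ and $2LJ$ pairs $(j,a)$. The logarithm of the product is $\log B+O(L)$, which is $o(L^2/J)$ because $J=o(L)$. Hence (10) fails with probability $o(1)$. ∎

## Appendix D: Proof of Theorem 3

We need a fractional form of the perfect packing theorem of Coffman et al. [18], for which we include a short proof. Identify an integer partition with its vector of part counts, and let $e_i$ be the $i$-th unit vector.

**Lemma 2.** *For $1\le y\le x$, the vector $e_1+\dots+e_y$ is a nonnegative combination of partitions of $x$.*

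*Proof.* We use induction on $x+y$.

If $x=y$, take the partition $(y)$ with weight 1 and each $(i,y-i)$, $1\le i<y$, with weight $\frac12$.

If $y<x\le2y$, take each $(i,x-i)$, $x-y\le i\le y$, with weight $\frac12$. These sum to $e_{x-y}+\dots+e_y$. The remainder $e_1+\dots+e_{x-y-1}$ is either empty or covered by induction.

If $x>2y$, induction gives random partitions of $y$ and of $x-y$ whose means are positive multiples of $e_1+\dots+e_y$. Their union is a random partition of $x$ with the same property. ∎

Write

$$\mu=\sum_x xp_x,\qquad D_j=\sum_{x\ge j}p_x,\qquad\sigma_k=D_1+\dots+D_k=\sum_x\min(x,k)p_x .$$

For a nonnegative sequence $m$ with $\sum_i im_i=\mu$, put $Q_j=\sum_{i\ge j}m_i$ and $A_j=Q_1+\dots+Q_j$, with $A_0=\sigma_0=0$. Since $\sum_{i\ge j}(i-j)m_i=\mu-A_j$, we have

$$\Phi_j=\mu+2jQ_j-A_j,\qquad\Phi_j-\Phi_{j+1}=2jm_j-Q_{j+1}.\tag{12}$$

*Lower bound.* Let $m$ come from a fractional splitting, and put $h=\sup_j\Phi_j-\mu$. Substituting $Q_j=A_j-A_{j-1}$ in (12), the inequality $\Phi_j\le\mu+h$ becomes

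$$(2j-1)(A_j+h)\le2j\,(A_{j-1}+h).\tag{13}$$

Iterating gives $A_k+h\le h/u_k$, that is, $h\ge\theta_kA_k$. The function $\min(\cdot,k)$ is subadditive, so

$$A_k=\sum_i\min(i,k)m_i\ge\sigma_k .$$

This proves (6).

*The target counts.* Now let $p$ be log-concave. Choose $k$ to maximize $\theta_k\sigma_k$, and let $h$ be the maximum. It exists because $\theta_k\to0$ and $\sigma_k\le\mu$. Note the identity

$$\frac1{u_j}-\frac1{u_{j-1}}=\frac1{2ju_j}.\tag{14}$$

Define

$$Q_j=\frac h{2ju_j}\ \ (j\le k),\qquad Q_j=D_j\ \ (j>k),\qquad m_j=Q_j-Q_{j+1}.$$

Then $A_j=h(1/u_j-1)$ for $j\le k$. In particular $A_k=\sigma_k$, so $\sum_j jm_j=\sum_jQ_j=\mu$.

By the choice of $h$, we have $\sigma_j\le h(1/u_j-1)$ for all $j\ge0$, with equality at $j=k$. Comparing $k$ with $k-1$ and with $k+1$, and using (14), gives

$$D_k\ge Q_k,\qquad D_{k+1}\le\frac{2k}{2k+1}Q_k.\tag{15}$$

Put $w_j=h/\big(2j(2j+1)u_j\big)$. The definitions and (15) yield

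$$m_j=w_j\ \ (j<k),\qquad0<w_k\le m_k\le p_k,\qquad m_j=p_j\ \ (j>k).\tag{16}$$

*Their value.* For $j\le k$ equality holds in (13), so $\Phi_j=\mu+h$. The second inequality of (15) says that $Q_{k+1}\le2km_k$. By (12), $\Phi_{k+1}\le\Phi_k$.

By log-concavity, $D_{j+1}/p_j=\sum_{i\ge1}p_{j+i}/p_j$ is nonincreasing on the support of $p$. The support contains $k$, and the ratio there is at most $2k$ because $m_k\le p_k$. Thus $D_{j+1}\le2kp_j$ for all $j\ge k$. By (12), $\Phi_j$ is nonincreasing from $k$ onward. Hence $\sup_j\Phi_j=\mu+h$.

*Their realization by a splitting.* The ratio $w_{j+1}/w_j=2j/(2j+3)$ is increasing and less than 1. So $w$ is decreasing and log-convex, and $\tau_j=p_j/w_j$ is log-concave and hence unimodal. By (16), $\tau_k\ge1$. There is therefore an $s$ with $0\le s<k$ such that

$$\tau_1\le\dots\le\tau_s<1,\qquad\tau_j\ge1\quad(s<j\le k).$$

Let $c_j=m_j-p_j$. For $j\le s$, the numbers $c_j=w_j(1-\tau_j)$ are positive and nonincreasing. For $j>s$ we have $-p_j\le c_j\le0$. Moreover $\sum_j jc_j=0$.

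If $s=0$, then $m=p$ and no file needs to be split. Otherwise $c^+=\sum_{j\le s}c_je_j$ is a nonnegative combination of the vectors $e_1+\dots+e_y$ with $y\le s$.

For each $x>s$, use Lemma 2 to split an amount $-c_x$ of the files of multiplicity $x$ into groups with counts proportional to $c^+$. Leave all other files unsplit. The new groups add up to a multiple of $c^+$, and $\sum_j jc_j=0$ forces the multiplier to be 1. The resulting counts are $m$, which proves equality in (6). ∎

## Appendix E: Proofs of (8) and Corollary 1

The function $\varphi$ is homogeneous. It is subadditive, because splittings can be added. It also satisfies

$$|\varphi(p)-\varphi(p')|\le2\sum_x x\,|p_x-p'_x|.\tag{17}$$

To see (17), split each multiplicity in the same proportions for both profiles. A file of multiplicity $x$ contributes between 0 and $2x$ to each $\Phi_j$.

*Proof of (8).* The sequence $\theta_k$ decreases. By (14), $1/(k\theta_k)$ is the average of the first $k$ terms of the decreasing sequence $1/(2ju_j)$, so $k\theta_k$ increases. For the log-concave profile $e_x$, the maximum in (6) is thus attained at $k=x$. This gives $\varphi(e_x)=x(1+\theta_x)=x/(1-u_x)$.

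The standard bound $u_x\le(3x+1)^{-1/2}$ gives $1/\theta_x\ge\sqrt{3x+1}-1\ge\sqrt x$. ∎

*Proof of Corollary 1.* In (a) and (b), whp $U\sim K(1-q)$, and so $U/L\sim R_0$. For fixed $\varepsilon>0$ and $g=\lceil\varepsilon\log N\rceil$,

$$\mathbb P(r\ge g)\le N\left(\frac{eK}{Ng}\right)^g\to0,$$

because $K=o(N\log N)$. Thus (1) holds whp, and we may apply our results conditionally on the requests and on $V$.

(a) Each $x_f$ is binomial with mean tending to $\lambda$. Changing the request or the status of one cache changes $n_x$ by at most 2. By the bounded differences inequality, $n_x/N$ tends in probability to $p_x=e^{-\lambda}\lambda^x/x!$.

Also $\sum_x xn_x/N=U/N\to\lambda$. Scheffé's lemma then gives $\sum_x x|n_x/N-p_x|\to0$ in probability. In particular $J=O(1)$ whp. The Poisson profile is log-concave, so (5), (17) and Theorem 3 give $\Phi^*/U\to\rho(\lambda)$. The four claims now follow from Proposition 1, Theorems 1 and 2, and Remark 1.

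(b) By (5), subadditivity, (8) and the Cauchy–Schwarz inequality,

$$\Phi^*\le U+\sum_f\sqrt{x_f}+o(U)\le U+\sqrt{NU}+o(U)=(1+o(1))U.$$

Apply Theorem 1 and Proposition 1.

(c) The derivative of $\mathbb E\min(X,k)$ in $\lambda$ is $\mathbb P(X<k)$, which is strictly decreasing. So $\mathbb E\min(X,k)/\lambda$ decreases strictly from the limit 1. The maximum in (7) is attained and $\theta_k\le\theta_1=1$. Hence $\rho$ is strictly decreasing and $\rho(0^+)=2$.

As $\lambda\to\infty$, use $\theta_k\sim(\pi k)^{-1/2}$. The bound $\mathbb E\min(X,k)\le\min(\lambda,k)$ gives the upper estimate of $\rho-1$. The choice $k=\lceil\lambda\rceil$, for which $\mathbb E\min(X,k)\sim\lambda$, gives the lower estimate.

Finally, $\lambda\le\lambda_0$ is equivalent to $D_2\le2p_1$. By log-concavity this implies $D_{j+1}\le2p_j$ for every $j$. By (12), the unsplit profile then has $\sup_j\Phi_j=\Phi_1=\lambda+1-e^{-\lambda}$. This matches the term $k=1$ in (6). ∎

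## Appendix F: Proof of Proposition 2

Fix $\delta\in(0,1)$ and put $z=\lceil\delta^2L\rceil$. Call a group of an output part *open* at time $t$ if it has both read and unread members. We claim that whp no part ever has $z$ open groups.

By Lemma 1 we may assume that all parts have at most $2L$ members. If $T$ has $z$ open groups at time $t$, their files belong to $d(T\cap V_t)$, and $T\cap V_t\in\mathcal L_t$. Given the history, there are at most $B\,2^{2L}r^z$ ways to choose these files and one unread requester of each. Each chosen cache must store the other $z-1$ files. By (2), the total probability over all times is at most

$$2UB\,2^{2L}r^zq^{z(z-1)}=o(1).$$

This proves the claim.

We may assume $R\le2U/L$, since otherwise we are done. Call a group *long* if its smallest and largest indices differ by more than $\delta K$. For $i=1,\dots,K$, consider the moment when exactly the active caches of index at most $i$ have been read. A long group is open at more than $\delta K$ of these moments. At each moment at most $R\delta^2L$ groups are open. So there are at most $\delta RL\le2\delta K$ long groups.

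Any other group with at least two members contains two caches with equal requests whose indices differ by at most $\delta K$. The expected number of such pairs is at most $\delta K^2/N=O(\delta K)$. Also $\mathbb E\sum_f x_f^2=O(K)$. By Markov's inequality, with probability $1-O(\delta^{1/4})$ there are at most $\delta^{1/2}K$ such pairs and $\sum_f x_f^2\le\delta^{-1/4}K$.

On this event, $O(\delta^{1/2}K)$ groups have more than one member. The squares of their sizes sum to at most $\sum_f x_f^2$. By the Cauchy–Schwarz inequality, they contain $O(\delta^{1/8}K)$ caches in total. Since $\Phi_1(m)$ equals $U$ plus the number of groups,

$$\Phi_1(m)\ge2U-O(\delta^{1/8}K).$$

Apply Theorem 2 and let $\delta\to0$. ∎

## Appendix G: Proof of Corollary 2

Let $y$ be the least positive integer such that files of multiplicity greater than $y$ account for at most $(y/L)^2U$ active caches. The hypothesis gives $y=o(L)$. There are at most $yU/L^2=o(U/L)$ such files. Send them uncoded and remove their requesters.

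The remaining instance has $(1-o(1))U$ active caches and satisfies (1). Its value of $J$ is no larger than before, and its value of $\Phi^*$ differs by $o(U)$. Proposition 1 and Theorem 1 give the upper bounds on the rates.

For the lower bounds, restrict any delivery to the remaining caches. A sequential algorithm restricts to one of the same width: the removed caches become private randomness, and each listed set is intersected with the remaining caches. Each $\Phi_j(m)$ changes by $o(U)$. Proposition 1 and Theorem 2 therefore apply.

Finally, (8) gives $\varphi(e_1)=2$ and $\varphi(e_x)\le\frac85x$ for $x\ge2$. Subadditivity and (5), applied to the remaining instance, yield

$$\Phi^*\le2(1-\beta)U+\tfrac85\beta U+o(U).\qquad∎$$
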